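# The $m$ Best Solutions within a Bounded Gap: A Classification of Weighted Constraint Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which cost functions allow the $m$ best solutions of a weighted CSP to be found efficiently when the primal graph is unrestricted. Let $n$ be the size of an instance with integer weights, and let $\Delta$ be the gap between its $m^{th}$ best cost and its best cost. We prove a dichotomy for every fixed finite language of integer cost functions over a finite domain, hard constraints included. Either a lookahead search finds the $m$ best solutions in time $n^{O(\Delta)}m^{O(\log^3 n)}$ times a polynomial in the input length, or the task is NP-hard for some constants $m$ and $\Delta$. A second dichotomy covers the task of listing $m$ optimal solutions. Both criteria are decidable. The case of unbounded gap is not classified.

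## 1 Introduction

There are two general ways to find the $m$ best solutions of a graphical model. The first extends Best-First Search or Branch and Bound, as Dechter and Flerova do [8]. Its worst-case bounds are exponential in the induced width. The second is Lawler's scheme [14], which calls a solver for the best solution on subproblems in which some variables are fixed. It works at any width, but only if those subproblems are tractable.

The languages of cost functions for which one optimal solution is easy to find are known [4, 12, 13, 20]. That classification does not settle the $m$-best task. The best solution can be trivial while the second best is NP-hard. Conversely, the $m$ best can be easy while Lawler's subproblems are NP-hard.

Dechter and Flerova observe that the extra work of $m$-A* is governed by the difference $C_m^*-C_1^*$ between the $m^{th}$ best and the best cost, and by the granularity of the costs [8, Section 3.5]. We make this quantity the parameter. Costs are integers, and $\Delta=C_m^*-C_1^*$ is the *gap*.

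Our main result (Section 3) classifies all finite languages over all finite domains. If a language satisfies an explicit algebraic condition, its $m$ best solutions can be found in quasi-polynomial time whenever the gap is polylogarithmic. Otherwise the task is NP-hard for a constant $m$ and a constant gap. A weaker condition decides in the same way whether $m$ optimal solutions can be listed.

Section 4 presents the algorithm, $m$-LA. It runs Lawler's scheme with a lookahead heuristic in place of an exact solver. The heuristic may accept a subproblem that has no solution, but we show that every such error can be turned into $m$ sufficiently cheap solutions elsewhere. Section 5 proves hardness, and Section 6 discusses earlier work.

## 2 Background

### 2.1 Weighted CSPs

A *language* $\Phi$ is a finite set of functions $\phi:D^r\to\mathbb N\cup\{\infty\}$ over a finite domain $D$ with $|D|\ge2$. An instance has variables and *terms*. A term applies some $\phi\in\Phi$ to a tuple of variables, not necessarily distinct, and has a weight in $\mathbb N$. Weight zero is allowed, with $0\cdot\infty=\infty$.

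The cost of an assignment is the weighted sum of the terms. A *solution* is an assignment of finite cost, and $C^*$ is the least cost. The language is fixed, and all hidden constants depend on it alone. We study the following task.

> LIST: given an instance and integers $m$ and $C$, output $m$ solutions of cost at most $C$, or all of them if there are fewer. The *gap* of the input is $\Delta=\max(0,C-C^*)$.

Variables and terms are both called *sites*, and $n$ is their number. In time bounds we assume $n,m\ge2$.

The *sort* of a variable is $D$. The sort of a term using $\phi$ is the set $R_\phi$ of tuples on which $\phi$ is finite. Let $\Omega$ be the disjoint union of the sorts. Its elements are *points*, and $q=|\Omega|$. A point $a\in R_\phi$ has cost $c(a)=\phi(a)$, and points of $D$ have cost $0$.

If $v$ is the $i^{th}$ variable of a term $s$, we call $(s,v)$ a *link* and attach to it the coordinate map $\pi=\pi_i$. A solution is thus a choice of a point $x_s$ at each site such that $\pi x_s=x_v$ on all links.

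### 2.2 Complexes and operations

A *complex* $\mathcal T$ is a family of nonempty subsets of sorts, called *cells*, that is closed under taking nonempty subsets and images under coordinate maps. Its points are the elements of its cells. It is *nontrivial* if some cell has two points.

A $k$-ary *operation* $f$ on $\mathcal T$ is defined on the $k$-tuples whose entries lie in a common cell. It preserves sorts and commutes with the coordinate maps. Its values need not be points of $\mathcal T$. We use the following terms.

- The *image* $f(\mathcal T)$ is the complex of nonempty subsets of the sets $f(\tau^k)$, $\tau\in\mathcal T$.
- The *diagonal* is $f^\circ(a)=f(a,\dots,a)$. The operation is *idempotent* if $f^\circ$ is the identity.
- $f$ is *flat* if it is constant on each $\tau^k$, that is, if its image is trivial.
- $f$ is *degenerate* if it is not flat but $f^\circ$ is flat.
- $f$ is *Siggers* if $k=4$ and $f(a,r,e,a)=f(r,a,r,e)$ for all $a,r,e$ in a common cell.

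A probability distribution $\theta$ on $k$-ary operations on $\mathcal T$ is *improving* if, for every tuple $\bar a$ in their domain,
$$\mathbb E_{f\sim\theta}\,c(f(\bar a))\le \frac1k\sum_i c(a_i).$$
An operation is *admissible* if it has positive probability in some improving distribution. The *full complex* consists of all nonempty subsets of sorts. On it, operations and improving distributions are the usual polymorphisms and fractional polymorphisms.

If $f$ is an operation on $\mathcal T$ and $g$ is an operation on $f(\mathcal T)$, put
$$(g*f)(\bar x_1,\dots,\bar x_l)=g(f(\bar x_1),\dots,f(\bar x_l)).$$
Its image is $g(f(\mathcal T))$ and its diagonal is $g^\circ f^\circ$. A *minor* of an operation is obtained by identifying or permuting arguments, or by adding dummy ones.

**Proposition 1.** *Let $f_1,\dots,f_l$ be admissible $k$-ary operations on $\mathcal T$ whose values at each tuple lie in a common cell of $\mathcal U$. If $g$ is an admissible $l$-ary operation on $\mathcal U$, then $g(f_1,\dots,f_l)$ is admissible. In particular, minors and $*$ preserve admissibility.*

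*Proof.* Average improving distributions for the $f_i$. For a small $\varepsilon>0$, remove mass $\varepsilon/l$ from each $f_i$. Give the total $\varepsilon$ to $g'(f_1,\dots,f_l)$, where $g'$ is drawn from an improving distribution containing $g$. No expected cost increases. The last claim follows because the uniform distribution on projections is improving. ∎

### 2.3 Known results

**Fact 1** [4, 20]. *If an idempotent Siggers operation on a finite set preserves a finite set of relations, then the CSP over those relations can be decided, and a solution found, in polynomial time.*

**Fact 2** [11, 16]; see [3]. *If a clone of idempotent operations on a finite set has no Siggers member, then it has a map to the projections that preserves arities and commutes with minors.*

**Fact 3** [12, 13], with Fact 1. *Suppose that, on the full complex of a language, every admissible unary operation permutes the domain and some admissible operation is idempotent and Siggers. Take an instance, fix any of its variables, and delete from each variable the values that occur in no solution. The deletion takes polynomial time, and the basic LP relaxation of the result has value equal to the optimal cost.*

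The basic LP minimizes expected cost over *fractional solutions*. These consist of a distribution $\mu_s$ on points at each site, such that $\pi$ carries $\mu_s$ to $\mu_v$ on every link.

## 3 The Classification

Call an operation *productive* if it is admissible, not flat, and either degenerate or Siggers. Consider two conditions on $\Phi$.

**(A)** Every nontrivial complex has a productive operation.

**(B)** For every nontrivial complex and every nonnegative rational *price vector* $\lambda$ on its points, some productive operation $f$ satisfies
$$\sum_a\lambda(a)\,c(f^\circ(a))\le\sum_a\lambda(a)\,c(a).$$

Condition (A) is the case $\lambda=0$ of (B).

**Theorem 1 (classification).** *Let $\Phi$ be a finite language, and let $L$ be the input length.*

1. *If (B) holds, LIST is solvable in time $L^{O(1)}n^{O(\Delta)}m^{O(\log^3n)}$. Otherwise there are constants $m$ and $\Delta$ for which LIST is NP-hard on inputs of gap at most $\Delta$.*
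2. *If (A) holds, LIST is solvable in time $L^{O(1)}m^{O(\log^3n)}$ on inputs of gap $0$. Otherwise it is NP-hard on such inputs for some constant $m$.*

Both conditions are decidable. Take a tuple on which a degenerate operation differs from its diagonal, and identify the arguments that are equal in that tuple. This gives a degenerate minor of arity at most $q$ with the same diagonal. So only finitely many operations matter, and admissibility is a linear program. By the minimax theorem, (B) says that the diagonals of the productive operations support an improving distribution, which is again a linear program.

**Corollary 1.** *Under (B), the $m$ best solutions can be found in the time of Theorem 1, with $\Delta=C_m^*-C_1^*$. If moreover all costs are finite and the terms on each variable have total weight at most $b$, the time is $L^{O(1)}m^{O(b\log n+\log^3n)}$.*

*Proof.* A run with all weights zero tells us whether fewer than $m$ solutions exist, in which case we reduce $m$. Then run LIST for $C=C^*,C^*+1,\dots$ until it returns $m$ solutions. The previous run returned all cheaper ones. For the second claim, changing $\lceil\log_2m\rceil$ variables of an optimal solution in all ways shows that $\Delta=O(b\log m)$. ∎

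*Example 1.* Let $D$ consist of $\bot$, three colors, and two values $x,y$. A hard binary constraint allows $(\bot,\bot)$, pairs of distinct colors, and all of $\{x,y\}^2$. A unary function charges $0$ for $\bot$, $\alpha$ for a color, and $\beta$ for $x$ or $y$.

Map the colors into $\{x,y\}$, and then take the minimum of four arguments in the order $\bot<x<y$. This is a Siggers operation. On any nontrivial complex the map can be chosen to make it non-flat.

If $(\alpha,\beta)=(2,1)$, this operation alone is improving, so (B) holds. Yet fixing one variable to a color makes Lawler's subproblem NP-hard.

If $(\alpha,\beta)=(1,2)$, its equal mixture with the constant $\bot$ is improving, so (A) holds. But take a connected graph with one unary term of weight 1. The second best cost is 1 exactly when the graph is 3-colorable. So here optimal solutions can be listed, while gap 1 is NP-hard.

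*Example 2.* Over $\mathbb F_2$, take the hard constraint $x+y+z=0$ and the unary cost $x$. On every nontrivial complex, $x+y$ is degenerate with a diagonal of cost zero. Its equal mixture with the constant $0$ is improving, so (B) holds. The second best solution gives the minimum distance of a linear code, which is NP-hard to compute [19]. Hence the dependence on $\Delta$ in Theorem 1 cannot be dropped, unless NP has quasi-polynomial algorithms.

## 4 Lookahead Search for the Best $m$ Solutions

Throughout this section we assume either (B), or (A) together with $\Delta=0$.

### 4.1 The lookahead heuristic

A *view* $\Lambda$ gives each site $s$ a list $\Lambda_s$ of points of its sort, with $\pi\Lambda_s\subseteq\Lambda_v$ on every link. Its solutions and fractional solutions are those that use only listed points. A site is *live* if its list has at least two points. We write $\Lambda[s:=a]$ for the largest subview whose list at $s$ is contained in $\{a\}$, and similarly for several sites.

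Consider the variety generated by the algebras with at most $q$ elements whose only basic operation is idempotent and Siggers. Let $\mathbf F(X)$ be its free algebra on $X$, which is finite for finite $X$. A map $X\to Y$ induces a homomorphism $\mathbf F(X)\to\mathbf F(Y)$.

A view is *0-consistent* if it has a fractional solution and there are elements $\xi_s\in\mathbf F(\Lambda_s)$ with $\pi\xi_s=\xi_v$ on all links.

A *$(t+1)$-witness* is a view $W$ with nonempty lists such that $W[s:=a]$ is $t$-consistent for all $s$ and all $a\in W_s$. A view is *$(t+1)$-consistent* if it contains a $(t+1)$-witness.

**Proposition 2.**

1. *A view containing a solution is $t$-consistent for all $t$. Consistency is kept when lists are enlarged or $t$ is lowered. It can be tested, and a witness found, in time $n^{O(t+1)}$.*
2. *(Products.) Let $\Lambda^1,\dots,\Lambda^k$ be $t$-consistent. Let maps $g_s$ from $\prod_i\Lambda^i_s$ to the sort of $s$ satisfy $\pi g_s(\bar a)=g_v(\pi\bar a)$ on all links. Then their images form a $t$-consistent view.*
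3. *(Rounding.) Let $B_s$ be idempotent Siggers algebras with at most $q$ elements, with a homomorphism $B_s\to B_v$ for each link. Let maps $\Lambda_s\to B_s$ commute with the links. If $\Lambda$ is 0-consistent, we can find in polynomial time elements $z_s\in B_s$ that agree along all links, where $z_s$ is the image of $a$ whenever $\Lambda_s=\{a\}$.*

*Proof.* (1) The first two claims follow by induction on $t$. Testing 0-consistency requires a linear program and a CSP over $\mathbf F(\Omega)$ whose relations are subalgebras, to which Fact 1 applies. At level $t+1$, repeatedly delete points $a$ for which $\Lambda[s:=a]$ is not $t$-consistent, together with the tuples that project to them. No point of a witness is ever deleted.

(2) Let $t=0$. The image of the product of fractional solutions is a fractional solution. For $\xi\in\mathbf F(X)$ and $\eta\in\mathbf F(Y)$, replace each generator $x$ in $\xi$ by the copy of $\eta$ on $\{x\}\times Y$. This gives $\xi\otimes\eta\in\mathbf F(X\times Y)$, and the construction commutes with maps of $X$ and $Y$. Hence the elements $g_s(\xi^1_s\otimes\dots\otimes\xi^k_s)$ agree along links.

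At level $t+1$, take witnesses $W^i$. Their image, with $s$ fixed to $g_s(\bar a)$, contains the image of the views $W^i[s:=a_i]$. That view is $t$-consistent by induction.

(3) Evaluate $\xi_s$ in $B_s$. ∎

### 4.2 Algorithm $m$-LA

Figure 1 describes the algorithm. It uses a constant $K$, a lookahead depth $T=O(\log m\log^2n)$, and two components with the following properties.

1. *Tight views.* Each partial assignment $p$ has a view $\Theta(p)$, all of whose solutions have the same cost $\ell(p)$. Every solution within $\Delta$ of the optimum lies in $\Theta(p)$ for some $p$ on at most $K\Delta$ variables.
2. *Expansion.* Given a $T$-consistent subview $\Lambda$ of $\Theta(p)$ with $\ell(p)\le C$, the procedure EXPAND returns either a solution of $\Lambda$ or $m$ solutions of cost at most $C$.

```
Algorithm m-LA
Input: an instance and integers m and C.
Output: m solutions of cost at most C, or all of them.

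1. Compute C*. If C < C*, return nothing. Set Δ = C − C*, FOUND = ∅.
2. For each assignment p to at most KΔ variables such that Θ(p) has
   nonempty lists and ℓ(p) ≤ C, perform steps 3 to 5.
3. Cover the solutions of Θ(p) outside FOUND by subviews of Θ(p)
   that contain no member of FOUND.
4. If none of these subviews is T-consistent, move to the next p.
5. Otherwise call EXPAND on a T-consistent one and add the result to
   FOUND. If |FOUND| ≥ m, return m of its members. Else go to step 3.
6. Return FOUND.
```

Fig. 1: Algorithm $m$-LA

Step 3 is Lawler's partition. Order the variables, and make one subview for each assignment to an initial segment that is minimal among those extending to no member of FOUND. There are at most $qnm$ of them.

### 4.3 Near-Optimal Solutions Lie in Few Tight Views

Let $\rho_0$ be an admissible unary operation on the full complex whose range $D_0=\rho_0(D)$ is smallest. Every operation of an improving unary distribution maps optimal solutions to optimal solutions. So restricting an instance to $D_0$ does not change $C^*$.

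**Proposition 3.** *The polytope $P$ of improving distributions on unary operations of the full complex with values over $D_0$ is nonempty. The restriction $\Phi_0$ of $\Phi$ to $D_0$ satisfies the hypothesis of Fact 3.*

*Proof.* Suppose $P$ is empty. The minimax theorem then gives weights on the points under which every unary operation into $D_0$ costs more than the identity. Form the instance with variable set $D$ and one term for each point of each $R_\phi$, with these weights. Its solutions are the unary operations. It has no optimal solution over $D_0$, a contradiction.

By Proposition 1 and the choice of $D_0$, the admissible unary operations of $\Phi_0$ are permutations. If $|D_0|=1$ we are done. Otherwise apply (A) to the complex of all sets of points over $D_0$, and obtain a productive $g$. Composing its distribution with a member of $P$ shows that some $\rho g$ is admissible for $\Phi_0$. The diagonal of $\rho g$ is a permutation, so $g$ is not degenerate and must be Siggers. Composing $\rho g$ with a power of that permutation makes it idempotent. ∎

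In particular, $C^*$ is computable in polynomial time.

Fix $\omega$ in the relative interior of $P$, with support $\mathcal R$. The *slack* of a point is
$$\mathrm{sl}(a)=c(a)-\mathbb E_{\rho\sim\omega}\,c(\rho a)\ge0.$$
A nonnegative affine function on $P$ that vanishes at $\omega$ vanishes on all of $P$. Hence:

(i) Every $\omega'\in P$ is supported in $\mathcal R$, and $\mathbb E_{\rho\sim\omega'}c(\rho a)=c(a)$ whenever $\mathrm{sl}(a)=0$.

Let $V$ be a set of variables. A term is *free* if not all its variables are in $V$, and $\mathrm{cost}'$ denotes the cost of the free terms. For $p:V\to D_0$, consider the LP of Fact 3 over $D_0$ with $V$ fixed to $p$. Let $\mathrm{opt}(p)$ be its minimum of $\mathrm{cost}'$. Let $O_s(p)$ be the union of the supports at $s$ of its minimizers, which is empty if $p$ extends to no solution over $D_0$.

(ii) A fractional solution $\mu$ supported in the sets $O_s(p)$ is a minimizer.

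Indeed, some minimizer $\mu^*$ has exactly these supports. So $\mu^*+\varepsilon(\mu^*-\mu)$ is feasible for small $\varepsilon>0$, which forces $\mathrm{cost}'(\mu)\le\mathrm{cost}'(\mu^*)$.

For $p:V\to D$, the *tight view* $\Theta(p)$ lists at $s$ the points $a$ such that

- $a$ agrees with $p$ on the variables in $V$;
- $\mathrm{sl}(a)=0$ if $s$ is a free term of positive weight;
- $\rho a\in O_s(\rho p)$ for all $\rho\in\mathcal R$.

This is a view, and it is computable in polynomial time. By (ii), each of its fractional solutions has cost
$$\ell(p)=(\text{cost of the non-free terms under }p)+\mathbb E_{\rho\sim\omega}\,\mathrm{opt}(\rho p).$$

**Proposition 4.** *There is a constant $K$ such that every solution $x$ of cost at most $C^*+\Delta$ lies in $\Theta(x|_V)$ for some $V$ with $|V|\le K\Delta$.*

*Proof.* The cost of $x$ is its total weighted slack plus $\mathbb E_\omega\,\mathrm{cost}(\rho x)$, and each $\mathrm{cost}(\rho x)$ is at least $C^*$. So only $O(\Delta)$ terms have positive weighted slack, and $\mathrm{cost}(\rho x)\le C^*+\Delta/\omega(\rho)$. Put the variables of those terms in $V$.

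While $\rho x_s\notin O_s(\rho x|_V)$ for some $\rho$ and $s$, add the variables of $s$ to $V$. By Fact 3, no best extension of the old $\rho x|_V$ over $D_0$ takes the value $\rho x_s$ at $s$. So the cost of a best extension rises by at least 1. For each $\rho$ this cost never falls, and it stays between $C^*$ and $\mathrm{cost}(\rho x)$. Hence there are $O(\Delta)$ additions. ∎

The *complex of a view* consists of the nonempty subsets of its lists together with all singletons of $\Omega$. The next proposition lets us apply operations of arbitrarily large arity while knowing the resulting cost exactly.

**Proposition 5.** *Let $\Lambda\subseteq\Theta(p)$ be a 1-witness with complex $\mathcal S$. We can compute a price vector $\lambda$ such that every admissible operation $f$ on $\mathcal S$ satisfies*
$$f(\Lambda,\dots,\Lambda)\subseteq\Theta(f^\circ p)\qquad\text{and}\qquad \ell(f^\circ p)=\sum_a\lambda(a)\,c(f^\circ(a)).$$

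*Proof.* Average fractional solutions of the views $\Lambda[s:=a]$. This gives a fractional solution $\mu$ whose supports are the lists of $\Lambda$. Let $\theta$ be an improving distribution containing $f$, and draw $g\sim\theta$ and $\rho\sim\omega$ independently.

Since $\mathcal S$ contains all singletons, the distribution of $\rho g^\circ$ belongs to $P$. By (i) and (ii),
$$\mathrm{cost}'(\mu)=\mathbb E\,\mathrm{cost}'(\rho g^\circ\mu)=\mathbb E\,\mathrm{opt}(\rho g^\circ p).$$

Let $\mu_g$ be the image under $g$ of independent copies of $\mu$. We claim that $\rho\mu_g$ is feasible for the LP defining $\mathrm{opt}(\rho g^\circ p)$. A point in its support at $s$ has the form $\rho g(\bar a)$. The image under $\rho g$ of the views $\Lambda[s:=a_i]$ is 0-consistent. Rounding it with the Siggers operation of $\Phi_0$ gives a solution over $D_0$ that extends $\rho g^\circ p$ and uses this point. This proves the claim. Therefore
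$$\mathrm{cost}'(\mu)\ge\mathbb E\,\mathrm{cost}'(\mu_g)\ge\mathbb E\,\mathrm{cost}'(\rho\mu_g)\ge\mathbb E\,\mathrm{opt}(\rho g^\circ p),$$
and all three inequalities must be equalities.

The second equality shows that $\mu_f$ has no weighted slack on free terms. The third shows that each $\rho\mu_f$ is a minimizer. The supports of $\mu_f$ are the lists of $f(\Lambda,\dots,\Lambda)$, so the inclusion follows.

Applied to the minor $f^\circ$, the inclusion shows that $f^\circ\mu$ has cost $\ell(f^\circ p)$. So we may take $\lambda(a)$ to be the sum, over terms $s$, of $\mu_s(a)$ times the weight of $s$. ∎

### 4.4 Three Kinds of Operations

A non-flat operation is *$r$-degenerate* if its arguments split into $r$ nonempty blocks with the following property. On each cell, the operation takes one and the same value on all tuples in which some block is constant. Thus 1-degenerate means degenerate.

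Let $g$ be non-flat on the image of $f$. We use three rules.

- If $f$ is $r$-degenerate, so is $g*f$. Unite corresponding blocks of all copies of $f$.
- If $g$ is $r'$-degenerate, so is $g*f$. Unite the arguments of the copies of $f$ that feed one block of $g$.
- If both hold, $g*f$ is $rr'$-degenerate. Use the common refinement of these two partitions. A constant block then makes all copies of $f$ in one block of $g$ agree.

Given a complex $\mathcal S$ and a price vector $\lambda$, call a map $e$ on the points of $\mathcal S$ *affordable* if $\sum_a\lambda(a)c(e(a))\le\sum_a\lambda(a)c(a)$.

**Proposition 6.** *Let $\mathcal S$ be nontrivial. Assume (B), or assume (A) and $\lambda=0$. Then there is a non-flat admissible $f$ on $\mathcal S$, with affordable diagonal $e$ and image $\mathcal T$, for which one of the following holds. All operations named below are admissible on $\mathcal T$ and map each maximal cell into itself.*

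- ***Siggers kind.*** *There is an idempotent Siggers operation $\psi$.*
- ***Masking kind.*** *There is a 2-degenerate operation $H$ that maps each maximal cell onto itself, with $H^\circ e=e$.*
- ***Group kind.*** *There is a flat unary operation $0$, whose values include those of $e$, and there are operations $+$ and $\nu$ with $x+0=0+x=x$ and $x+\nu x=0$. Whether a sum of points of a cell equals $0$ does not depend on its order or bracketing.*

*Proof.* A *state* is a pair $(f(\mathcal S),f^\circ)$, where $f$ is non-flat and admissible and $f^\circ$ is affordable. The identity gives a state. An operation $g$ on $\mathcal T$ is *allowed* at $(\mathcal T,e)$ if it is non-flat and admissible and $g^\circ e$ is affordable. It leads to the state $(g(\mathcal T),g^\circ e)$.

Steps compose by $*$, and there are finitely many states. Choose a strongly connected component that cannot be left. In it, choose a state $(\mathcal T,e)$ with fewest points. This state has two properties.

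(a) For each allowed $g$ there is an admissible $g'$ on $g(\mathcal T)$ with $(g'*g)(\mathcal T)=\mathcal T$ and $(g'*g)^\circ e=e$.

(b) An allowed unary $u$ with $u(\mathcal T)\subseteq\mathcal T$ permutes the points. Its inverse is a power of $u$.

An operation with image $\mathcal T$ permutes the maximal cells, because each maximal cell is the image of a maximal cell. So some $*$-power of it maps every maximal cell onto itself.

*Case 1: some allowed operation is 2-degenerate.* Apply (a) and take a power. This gives the masking kind.

*Case 2: no allowed operation is degenerate.* Apply the assumed condition to $\mathcal T$, with the prices carried over by $e$. It gives an allowed Siggers operation $g$. Take $g'$ from (a). Since $g'*g$ is allowed, its diagonal $\sigma$ is not flat, so $\sigma$ is a permutation by (b). Then $\psi=\sigma^{-1}(g')^\circ g$ is idempotent and Siggers, and $\psi(\mathcal T)\subseteq\mathcal T$. For a maximal cell $\tau$, the cell $\psi(\tau^4)$ contains $\tau$ and therefore equals it.

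*Case 3: some allowed operation is degenerate, but none is 2-degenerate.* By (a), and after taking a power, there is a degenerate $F$ that maps each maximal cell onto itself and has $F^\circ e=e$. Write $0$ for $F^\circ$. Each maximal cell contains its zero, and $e$ takes only zero values. So every non-flat admissible $h$ with $h(0,\dots,0)=0$ is allowed.

*Claim. Such an $h$ remains non-flat when all its arguments except some single one are set to $0$.*

Take a minimal set $J$ of arguments such that $h$ is non-flat when the others are set to $0$, and call this restriction $h'$. Suppose $|J|\ge2$, and split $J$ into two nonempty parts. By minimality, $h'$ is $0$ whenever one part is all $0$. Then $h'*F$ is allowed and 2-degenerate, a contradiction. This proves the claim.

By the claim, $u(x)=F(0,\dots,x,\dots,0)$ is non-flat for some position of $x$. It is a permutation by (b). With $x$ in the same position, put
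$$x\ominus y=u^{-1}F(y,\dots,x,\dots,y).$$
Then $x\ominus0=x$ and $x\ominus x=0$. As with $\psi$, maximal cells are closed under $\ominus$.

Put $\nu x=0\ominus x$. If $\nu$ were flat, then $x\ominus(x\ominus y)$ would vanish for $x=0$ and for $y=0$, although its diagonal is the identity. This contradicts the claim. So $\nu$ is a permutation, and $x+y=x\ominus\nu^{-1}y$ satisfies the stated identities.

Finally, let $\Sigma$ and $\Sigma'$ be two sums of the same distinct variables. The operation $\Sigma\ominus\Sigma'$ vanishes when all variables but one are $0$. By the claim it vanishes identically. Hence $\Sigma'=0$ implies $\Sigma=\Sigma\ominus0=0$. ∎

The possible choices in this proof depend only on $\mathcal S$ and on which maps are affordable. The algorithm can therefore read them from a table of constant size.

### 4.5 A View Is Either Simplified or Multiplied

Fix a set $\tau$ of at least two points of one sort, and a level $t\ge1$. A view $\Lambda$ *shatters* a set $S$ of sites of that sort if $\Lambda[S:=\beta]$ is $t$-consistent for every $\beta\in\tau^S$.

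**Proposition 7.** *Let $\Lambda$ be $(t+\lfloor qd\ln n\rfloor+1)$-consistent. In time $n^{O(t+d\log n)}$ we can find either a shattered set of $d$ sites, or a $t$-consistent subview in which no list contains $\tau$.*

*Proof.* Let $N(W)$ be the number of sets shattered by a view $W$. It does not increase on passing to a subview, and it is at least 1 if $W$ is $t$-consistent. Suppose $\Lambda$ shatters no set of size $d$. Then $N(\Lambda)\le n^d$.

A set $S$ shattered by $W[s:=a]$ omits $s$ and is shattered by $W$. If this holds for every $a\in\tau$, then $W$ also shatters $S\cup\{s\}$. Hence
$$\sum_{a\in\tau}N(W[s:=a])\le(|\tau|-1)\,N(W).$$

Start from $\Lambda$ and repeat the following. Replace the current view by a witness $W$ at its current level. If no list contains $\tau$, stop. Otherwise take $s$ with $\tau\subseteq W_s$, and fix it to the $a\in\tau$ that minimizes $N(W[s:=a])$.

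Each round lowers the level by one and multiplies $N$ by at most $1-1/q$. After $\lfloor qd\ln n\rfloor+1$ rounds we would have a $t$-consistent view with $N<1$. So we stop earlier. ∎

Put $\delta=q^{-q}$. Choose $d=O(\log m)$ so that $2^d\ge2qm$ and $(\delta/2)(1-\delta)^{-d}\ge m$.

Now let $\Lambda\subseteq\Theta(p)$ be a 1-witness with $N\ge1$ live sites and $\ell(p)\le C$. Apply Proposition 6 to its complex $\mathcal S$ and the prices of Proposition 5. Then $\ell(ep)\le\ell(p)\le C$. If only (A) is assumed, use $\lambda=0$ instead. In that case $p$ is empty, so $ep=p$.

Let $k$ be the arity of $f$. Choose a cell $\tau\in\mathcal S$ such that $f(\tau^k)$ is a maximal cell of $\mathcal T$ with at least two points.

**Proposition 8.** *Suppose $\Lambda$ shatters a set $S$ of $d$ sites, for this $\tau$ and a level $t\ge1$. In time $m^{O(1)}n^{O(t)}$ we can find either $m$ solutions of $\Theta(ep)$, or $m$ subviews of $\Theta(ep)$ such that*

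- *each is $(t-1)$-consistent,*
- *each has at most $(1-\delta/2)N$ live sites, and*
- *no two share a solution.*

*Proof.* Let $b,b'$ be distinct points of $f(\tau^k)$. Each pattern in $\{b,b'\}^S$ is realized by singleton lists in a $t$-consistent subview of $f(\Lambda,\dots,\Lambda)$. To see this, choose preimages of $b$ and $b'$ in $\tau^k$, and apply $f$ to the corresponding $k$ views $\Lambda[S:=\beta]$. Call these $2^d$ subviews the *pattern views*.

**Siggers kind.** Let $B_s$ be the closure of $f(\Lambda_s^k)$ under $\psi$. Each of its elements is a value of some $g*f$, where $g$ is a composition of copies of $\psi$. That operation is admissible with diagonal $e$, so $B_s\subseteq\Theta(ep)_s$ by Proposition 5. Rounding the pattern views in the algebras $B_s$ gives $2^d\ge m$ distinct solutions.

**Masking kind.** Let $h=H*\dots*H*f$, with $\lceil\log_2n\rceil$ copies of $H$. It is admissible, has diagonal $e$, and has polynomial arity. It is $r$-degenerate for some $r\ge n$, so we can give each site a block of its own. Since $h$ maps $\tau$ onto $f(\tau^k)$, we can choose preimages from the top down and find a tuple $\bar a$ over $\tau$ with $h(\bar a)\ne h^\circ(\tau)$.

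For each $\beta\in\tau^S$, take a $t$-witness of $\Lambda[S:=\beta]$, and pick a point $w_s(\beta)$ from its list at each site $s$.

Draw independent uniform patterns $\beta_a\in\tau^S$, one for each $a\in\tau$. Call a site $s$ *quiet* if the points $w_s(\beta_a)$, $a\in\tau$, are all equal. This happens with probability at least $q^{1-|\tau|}\ge\delta$. So with probability at least $\delta/2$, at least $\delta N/2$ of the live sites are quiet. Call such a draw *good*.

For a given draw, feed the view $\Lambda[S:=\beta_{a_i}]$ to argument $i$ of $h$. If $i$ belongs to the block of a quiet site $s$, also fix $s$ to the common point. All these views are $(t-1)$-consistent, and so is their image. The image lies in $\Theta(ep)$ by Proposition 5, and it can be computed from the bottom up.

The image has a singleton list at each quiet site, because that site's block is constant there. It also has a singleton list at each site that was not live.

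At $s\in S$ the image lists the single point $h\big((\beta_{a_i}(s))_i\big)$. These $d$ points are independent. Each equals $h(\bar a)$ when $\beta_a(s)=a$ for all $a$, and equals $h^\circ(\tau)$ when all $\beta_a(s)$ agree. Both events have probability at least $\delta$. So any one outcome on $S$ has probability at most $(1-\delta)^d$, and the good draws give at least $m$ different outcomes. There are only $m^{O(1)}$ draws, so we try them all.

**Group kind.** Take $b'=0$. Let $W$ be the union of $t$-witnesses of the pattern views, which is again a $t$-witness. Let $B_s$ be the closure of $W_s$ under $+$ and $\nu$. These operations fix zeros, so their compositions with $f$ have diagonal $e$. Thus $B_s\subseteq\Theta(ep)_s$. At sites not live in $\Lambda$ we have $B_s=\{0\}$.

Call a multiset over $B_s$ *null* if its sum is $0$. If $M$ is null, then $M+M'$ is null exactly when $M'$ is. Let $G_s$ be the free abelian group on $B_s$ modulo the subgroup generated by the null multisets, with natural map $\chi:B_s\to G_s$. A multiset $M$ vanishes in $G_s$ exactly when $M+M_1=M_2$ for some null $M_1,M_2$, that is, exactly when $M$ is null.

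The multisets $\{a,\nu a\}$ and $\{a,a',\nu(a+a')\}$ are null. Therefore
$$\chi(a+a')=\chi(a)+\chi(a'),\qquad\chi(\nu a)=-\chi(a),\qquad\chi(a)=0\iff a=0.$$
So $\chi$ is onto and $|G_s|\le q$. Coordinate maps preserve null multisets, and hence induce homomorphisms $G_s\to G_v$.

Let $Z\le\prod_sG_s$ be the group of families that agree along links. The operation $-x_1+x_3+x_4$ is idempotent and Siggers. Rounding the witnesses of the pattern views with it gives $2^d$ distinct members of $Z$. Add them as generators one at a time, until they generate a subgroup $Z'$ of size at least $2^d$. Then $|Z'|\le q!\,2^d$.

Each coordinate of a uniform $z\in Z'$ is zero with probability at least $1/q$. So at least $|Z'|/(2q)\ge m$ members of $Z'$ vanish on at least $N/(2q)\ge\delta N/2$ of the live sites.

For each such $z$, let $\Lambda^z$ be the view with lists $\chi^{-1}(z_s)$. These views share no solutions, and $\Lambda^z$ is live only where $z_s\neq0$. It remains to show that $\Lambda^z$ is $(t-1)$-consistent.

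Number the sites $s_1,\dots,s_n$. The finite group $G_{s_j}$ is generated by $\chi(W_{s_j})$, so $z_{s_j}$ is a nonempty sum $\sum_i\chi(a_i)$ with all $a_i\in W_{s_j}$. Let $Y^j$ be the image of the views $W[s_j:=a_i]$ under iterated $+$. It is $(t-1)$-consistent, and its list at $s_j$ is a single point of $\chi^{-1}(z_{s_j})$.

At a site $s$, pick any $x_0\in\chi^{-1}(z_s)$. For $y_j\in Y^j_s$ define
$$x_j=(x_{j-1}+\nu y_j)+y_j,\qquad g_s(y_1,\dots,y_n)=x_n.$$
Every $x_j$ lies in $\chi^{-1}(z_s)$. For the index $j$ with $s_j=s$ we have $x_{j-1}+\nu y_j=0$, and hence $x_j=y_j$. So $g_s$ does not depend on the choice of $x_0$.

On a link $(s,v)$, the point $\pi x_0$ is a valid starting point at $v$. Hence $\pi g_s(\bar y)=g_v(\pi\bar y)$. By Proposition 2(2), the images of the $g_s$ form a $(t-1)$-consistent subview of $\Lambda^z$. ∎

### 4.6 $m$-LA Is Sound and Complete

We can now define EXPAND. Its input is a subview of a tight view of cost at most $C$, consistent at some level $t'$. It first replaces the view by a $t'$-witness $\Lambda$. If no site is live, $\Lambda$ is a solution and is returned. Otherwise it chooses $\tau$ as above and applies Proposition 7 with $t=t'-\lfloor qd\ln n\rfloor-1$.

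- *Simplification.* If it obtains a subview in which no list contains $\tau$, it recurses on that subview at level $t$.
- *Multiplication.* Otherwise it applies Proposition 8. If this gives $m$ solutions, it returns them. If it gives $m$ views, it recurses on each at level $t-1$. Either some call returns $m$ solutions, or each call returns a solution of its own view, and these are distinct.

**Theorem 2 (soundness and completeness).** *Assume (B), or assume (A) and $\Delta=0$. For a suitable $T=O(\log m\log^2n)$, algorithm $m$-LA solves LIST in time $L^{O(1)}n^{O(\Delta)}m^{O(\log^3n)}$.*

*Proof.* A simplification removes a cell from the complex of the view and creates no live site. So at most $2^q$ simplifications occur in a row. A multiplication shrinks the number of live sites by a factor $1-\delta/2$. Hence the recursion has depth $O(\log n)$.

Each step uses $O(d\log n)$ levels. So some $T=O(\log m\log^2n)$ keeps $t\ge1$ throughout. Every view met lies in a tight view of cost at most $C$. Therefore EXPAND has the property stated in Section 4.2. It makes $m^{O(\log n)}$ calls, each taking time $L^{O(1)}n^{O(T)}$.

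Each execution of step 5 either ends the algorithm or adds a new solution of cost at most $C$. When step 4 leaves $p$, all solutions of $\Theta(p)$ are in FOUND, by Proposition 2(1). By Proposition 4, the $n^{O(\Delta)}$ tight views examined contain every solution of cost at most $C$. ∎

## 5 The Remaining Languages Are NP-Hard

Suppose (B) fails for a nontrivial complex $\mathcal S$ and a price vector $\lambda$, scaled to be integral. If (A) fails, take $\lambda=0$. Thus no productive operation on $\mathcal S$ has an affordable diagonal. Put $\Delta=\sum_a\lambda(a)c(a)$.

**Proposition 9.** *There are a nontrivial complex $\mathcal T$ and an affordable unary operation $e$ from $\mathcal S$ into $\mathcal T$ with the following property. Let $e'$ be an admissible unary operation on $\mathcal T$ such that $e'e$ is affordable, and let $\mathcal M$ be the set of admissible operations on $\mathcal T$ with diagonal $e'$.*

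1. *If $e'$ is flat, then every member of $\mathcal M$ is flat.*
2. *Otherwise $\mathcal M$ has a map to the projections that preserves arities and commutes with minors.*

*Proof.* Consider pairs $(\mathcal T,e)$, where $e$ is non-flat and affordable, and $\mathcal T$ is a nonempty union of images of admissible operations on $\mathcal S$ with diagonal $e$. The pair $(\mathcal S,\mathrm{id})$ is one.

Let $g$ be non-flat and admissible on such a $\mathcal T$, with $g^\circ e$ affordable. Then $g*f$ is non-flat for one of the operations $f$ defining $\mathcal T$. It cannot be degenerate, so $g^\circ e$ is non-flat. This proves (1) for every pair. Moreover, $g$ is not Siggers, since otherwise $g(ex_1,\dots,ex_4)$ would be productive with an affordable diagonal.

Any nonempty set of such operations $g$ with a common diagonal $e'$ leads to a new pair, consisting of the union of their images and $e'e$. These steps compose. Choose a strongly connected component that cannot be left, and in it a pair $(\mathcal T,e)$ with fewest points.

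Let $\mathcal C$ be the set of idempotent admissible operations on $\mathcal T$ with image contained in $\mathcal T$. They preserve each maximal cell, so they act as a clone on the product of the maximal cells. This clone has no Siggers member. By Fact 2 it maps to the projections.

Now let $e'$ be non-flat, and let $\mathcal U$ be the union of the images of the members of $\mathcal M$. We can return from $(\mathcal U,e'e)$ to $(\mathcal T,e)$. So some admissible $g$ on $\mathcal U$ has $g(\mathcal U)\subseteq\mathcal T$ and $g^\circ e'e=e$.

The operation $\sigma=g^\circ e'$ is non-flat, because $\sigma e=e$. By minimality it permutes the points of $\mathcal T$. Hence $f\mapsto\sigma^{-1}g^\circ f$ maps $\mathcal M$ into $\mathcal C$, and it commutes with minors. ∎

**Proposition 10.** *For each $k$ there are nonnegative integers $y(\bar a)$, indexed by the $k$-tuples $\bar a$ that lie in a cell of $\mathcal T$, such that the excess*
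$$\mathrm{ex}(f)=\sum_{\bar a}y(\bar a)\Big(c(f(\bar a))-\frac1k\sum_ic(a_i)\Big)$$
*is $0$ for every admissible $k$-ary operation on $\mathcal T$, and exceeds $\Delta$ for every other $k$-ary operation.*

*Proof.* Let $A$ be the matrix of the bracketed differences, with rows $\bar a$ and columns $f$. By Tucker's theorem [17], there are rational $\theta,y\ge0$ with $A\theta\le0$, $A^\top y\ge0$ and $\theta+A^\top y>0$.

A non-admissible $f$ has $\theta_f=0$, so its excess is positive. For any improving $\theta'$, the number $y^\top A\theta'$ is both nonnegative and nonpositive, so the excess vanishes on the support of $\theta'$. Finally, scale $y$ so that its entries are sufficiently large multiples of $k$. ∎

**Theorem 3 (hardness).** *There is a constant $m$ for which it is NP-hard to decide whether an instance has $m$ solutions of cost at most $C$, even when $C\le C^*+\Delta$.*

*Proof.* We reduce from 3-SAT with three distinct variables in each clause. Create the following nodes:

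- one for each Boolean variable, with its 2 values as labels;
- one for each clause, with its 7 satisfying assignments as labels;
- a node $o$ with a single label.

Restriction maps the labels of a clause to the labels of each of its variables. Every node also maps to $o$.

For a node $u$ with $k$ labels, create a variable $(u,\bar a)$ for each $\bar a\in D^k$ lying in a cell of $\mathcal T$. For each $\phi$ and each $\bar a\in R_\phi^k$ lying in a cell, add the term $\phi\big((u,\pi_1\bar a),(u,\pi_2\bar a),\dots\big)$ with weight $y(\bar a)$. The finite-cost assignments to these variables are exactly the $k$-ary operations $f_u$ on $\mathcal T$.

For each label map $\gamma$ from $u$ to $u'$, identify $(u',\bar a)$ with $(u,\bar a\circ\gamma)$. This forces $f_{u'}$ to be the corresponding minor of $f_u$. In particular, every $f_u$ has diagonal $f_o$. Finally, for each point $a\in R_\phi$ of $\mathcal S$, add $\lambda(a)$ to the weight of the term at $o$ that belongs to $e(a)$.

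The cost of a solution is
$$K_0+\sum_u\mathrm{ex}(f_u)+\sum_a\lambda(a)\,c(f_o(e(a))),$$
where $K_0$ is an integer computed from the weights. So $C^*\ge K_0$. Put $C=K_0+\Delta$. A solution has cost at most $C$ exactly when all $f_u$ are admissible and $f_oe$ is affordable.

Let $m-1$ be the number of flat admissible unary operations $e'$ on $\mathcal T$ with $e'e$ affordable. By Proposition 9(1), exactly $m-1$ solutions of cost at most $C$ have a flat $f_o$.

If the formula is satisfiable, the projections onto the labels of a satisfying assignment give one more. Conversely, any further solution has a non-flat $f_o$. Proposition 9(2) then maps its operations to projections that respect all label maps. These projections select a satisfying assignment. ∎

Theorems 2 and 3 together prove Theorem 1.

## 6 Earlier work on finding the $m$-best solutions

Most algorithms for the $m$-best task restrict the graph. This includes the bounds for AND/OR search in [8] and the algorithm of Eppstein and Kurz for bounded treewidth [9]. For a restricted language, the standard sufficient condition is that the language stay tractable when variables are fixed [6, 14].

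The closest earlier result is that of Fulla, Uppman and Živný [10]. They classify Boolean weighted languages for the task of finding a best non-constant assignment, and they enumerate all such assignments in the tractable cases. Their new tractable class rests on the operation $x\wedge\neg y$, which is degenerate in our sense. They also use minimum distance for hardness, as Example 2 does. We know of no published classification of the $m$-best task, or of listing optimal solutions, for weighted languages over arbitrary finite domains.

When all costs are $0$ or $\infty$, conditions (A) and (B) coincide, and the task is to list the solutions of a CSP. Creignou and Hébrard classified that task for Boolean domains [7]. Schnoor and Schnoor studied larger domains [15], and Bulatov, Dalmau, Grohe and Marx studied structural restrictions [5].

Several ingredients of our proofs come from elsewhere.

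- The lookahead heuristic is an iterated singleton consistency test; see [21].
- The potential in Proposition 7 adapts the disambiguation argument of Alon, Hanneke, Holzman and Moran [1].
- The group kind follows a theme from the theory of subtractive algebras [18].
- The reduction in Section 5 uses the encoding of minor conditions in [2]. Excluding non-admissible operations by linear programming duality is standard for weighted CSPs [13].

## 7 Conclusion

For every finite language of integer cost functions, the $m$ best solutions either can be found in quasi-polynomial time whenever the gap is polylogarithmic, or are NP-hard to find for a constant $m$ and a constant gap. A second decidable condition settles the listing of optimal solutions. The algorithm does not need Lawler's subproblems to be tractable, because a subproblem that misleads its heuristic supplies the required solutions.

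Two questions remain open. One is whether the factor $m^{O(\log^3n)}$ can be made polynomial. The other is the classification for unbounded gap, where Example 2 shows that condition (B) is not sufficient unless NP has quasi-polynomial algorithms.

## References

1. N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.
2. L. Barto, J. Bulín, A. Krokhin, and J. Opršal. Algebraic approach to promise constraint satisfaction. *Journal of the ACM*, 68(4), 2021.
3. L. Barto, A. Krokhin, and R. Willard. Polymorphisms, and how to use them. *Dagstuhl Follow-Ups*, 7, 2017.
4. A. Bulatov. A dichotomy theorem for nonuniform CSPs. In *FOCS*, 2017.
5. A. Bulatov, V. Dalmau, M. Grohe, and D. Marx. Enumerating homomorphisms. In *STACS*, 2009.
6. D. Cohen. Tractable decision for a constraint language implies tractable search. *Constraints*, 9, 2004.
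7. N. Creignou and J.-J. Hébrard. On generating all solutions of generalized satisfiability problems. *RAIRO Informatique Théorique et Applications*, 31, 1997.
8. R. Dechter and N. Flerova. Heuristic search for m best solutions with applications to graphical models. University of California, Irvine.
9. D. Eppstein and D. Kurz. K-best solutions of MSO problems on tree-decomposable graphs. arXiv:1703.02784, 2017.
10. P. Fulla, H. Uppman, and S. Živný. The complexity of Boolean surjective general-valued CSPs. arXiv:1702.04679, 2017.
11. K. Kearnes, P. Marković, and R. McKenzie. Optimal strong Mal'cev conditions for omitting type 1 in locally finite varieties. *Algebra Universalis*, 72, 2014.
12. V. Kolmogorov, A. Krokhin, and M. Rolínek. The complexity of general-valued CSPs. *SIAM Journal on Computing*, 46(3), 2017.
13. M. Kozik and J. Ochremiak. Algebraic properties of valued constraint satisfaction problem. In *ICALP*, 2015.
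14. E. L. Lawler. A procedure for computing the k best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 18(7), 1972.
15. H. Schnoor and I. Schnoor. Enumerating all solutions for constraint satisfaction problems. *Dagstuhl Seminar Proceedings* 06401, 2006.
16. M. Siggers. A strong Mal'cev condition for locally finite varieties omitting the unary type. *Algebra Universalis*, 64, 2010.
17. A. W. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.
18. A. Ursini. On subtractive varieties, I. *Algebra Universalis*, 31, 1994.
19. A. Vardy. The intractability of computing the minimum distance of a code. *IEEE Transactions on Information Theory*, 43(6), 1997.
20. D. Zhuk. A proof of the CSP dichotomy conjecture. *Journal of the ACM*, 67(5), 2020.
21. D. Zhuk. Singleton algorithms for the constraint satisfaction problem. arXiv:2509.18434, 2025.
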